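\documentclass[11pt,onecolumn,twoside]{IEEEtran}
\usepackage{amssymb,url,amsmath,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\def\dx{\mathrm{d}x}
\newcommand{\eqdef}{\stackrel{\mathrm{def}}{=}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}

\title{All Linear Stam-type Inequalities for the Fisher Information and Its Corrected Discrete Form}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The discrete Fisher information $I_d$ is defined through differences of the square root of a probability mass function.
We determine all linear inequalities that the corrected reciprocal $V_d=(1/I_d-1/2)_+$ satisfies on the subset sums of $n$ independent lattice random variables.
They are exactly the linear inequalities for the reciprocal Fisher information of continuous variables, and we identify the closure of the continuous range with an explicit semidefinite cone.
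Nonnegativity and the Madiman--Barron inequalities form a complete list for $n\leq 3$.
For $n\geq 4$ there are further inequalities, in both settings, and no finite list is complete.
For sums $S_m$ of i.i.d.\ integer variables of span one, $V_d(S_m)/m$ is nondecreasing and converges to the variance.
Over finitely many steps, and up to an additive constant, this monotonicity is the only constraint.
\end{abstract}

\section{Introduction}
A random variable $X$ on $\R^k$ with density $f$ has Fisher information
\begin{align}
\label{eq_fisher}
I(X)\eqdef \int \frac{|\nabla f|^2}{f}\,\dx=4\int \bigl|\nabla\sqrt{f}\bigr|^2\dx .
\end{align}
For independent variables, Stam \cite{stam} and Blachman \cite{blachman} proved the convolution inequality
\begin{align}
\label{eq_stam}
\frac{1}{I(X_1+X_2)}\geq \frac{1}{I(X_1)}+\frac{1}{I(X_2)} .
\end{align}
Artstein, Ball, Barthe and Naor \cite{abbn} extended it in order to prove monotonicity in the central limit theorem.
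Madiman and Barron \cite{mb} obtained the general form
\begin{align}
\label{eq_mb}
\frac{1}{I(X_A)}\geq \sum_{B\subseteq A}\frac{\alpha_B}{I(X_B)},\qquad X_A\eqdef\sum_{i\in A}X_i,
\end{align}
for weights $\alpha_B\geq 0$ with $\sum_{B\ni i}\alpha_B\leq 1$ for every $i$.
One would like to know whether these are all the inequalities.
Madiman and Ghassemi \cite{mg} studied the corresponding question for entropy powers, where they call the set of possible values the Stam region.

Following S\'{a}nchez-Moreno, Y\'{a}\~{n}ez and Dehesa \cite{syd}, Nishiyama \cite{nishiyama} discretized the last expression in (\ref{eq_fisher}).
For the resulting discrete Fisher information $I_d$ of a variable $Z$ on the positive integers, his Cram\'{e}r-Rao-type bound can be written as
\begin{align}
\label{eq_V}
V_d(Z)\eqdef\biggl(\frac{1}{I_d(Z)}-\frac12\biggr)_+\leq \Var (Z).
\end{align}
His inequalities concern a single variable.
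Convolution inequalities have been proved for other functionals.
These include Kagan's $\chi^2$ information \cite{kagan}, which is infinite for every finitely supported law, the scaled Fisher information of Poisson approximation \cite{khj,mjk}, and a nonlocal Fisher information on $\R^k$ \cite{mz}.
Convergence of the entropy in the lattice central limit theorem was established in \cite{gk}.

The purpose of this note is to find all linear inequalities among subset sums, both for $1/I$ and for $V_d$.
We show that the closure of the continuous range is an explicit cone, that the values of $V_d$ always lie in the same cone, and that they fill it up to a bounded error.
In particular, (\ref{eq_stam}) and (\ref{eq_mb}) hold for $V_d$ with no assumption other than independence.
With four summands there are inequalities which do not follow from (\ref{eq_mb}), such as
\begin{align}
\label{eq_new}
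\frac{3}{I(X_1+X_2+X_3)}+\frac{3}{I(X_2+X_3+X_4)}\geq \frac{2}{I(X_1+X_2)}+\frac{3}{I(X_2+X_3)}+\frac{2}{I(X_3+X_4)},
\end{align}
and infinitely many are needed.
This parallels the non-Shannon inequalities for joint entropies \cite{zy,matus}, but here the complete list can be described for every number of variables.
To our knowledge, the description and (\ref{eq_new}) are new in the continuous case as well.

The proofs use several known tools.
We take the projection of scores and the use of orthogonal decompositions from \cite{stam,blachman,abbn,mb}.
Tulino and Verd\'{u} \cite{tv} approached monotonicity through mean square estimation, and mixtures of quadratic divergences appear in \cite{lr}.
The converse constructions use Freiman embeddings \cite{taovu} and random codes in the manner of Wyner \cite{wyner}.
The difficulty with $I_d$ is that it does not come with a score which is projected under convolution.
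We build a substitute whose norm is close to the right value, and then remove the discrepancy by a monotone factor.

\section{Definition}
\subsection{Subset sums}
Let $[n]=\{1,\dots,n\}$, and let $\C$ be a nonempty family of nonempty subsets of $[n]$.
For random variables or covariance matrices indexed by $[n]$, a subscript $A$ denotes the sum over $i\in A$.
For a vector $v=(v_A)_{A\in\C}$, we abbreviate $v_{\{1,2\}}$ to $v_{12}$, and so on.

\subsection{Discrete Fisher information (DFI)}
Let $Z$ take values in $\Z^k$ with probability mass function (pmf) $p$, and let $\mathbf{u}_1,\dots,\mathbf{u}_k$ be the standard basis. We put
\begin{align}
I_d(Z)\eqdef 4\sum_{j=1}^k\sum_{x}\Bigl(\sqrt{p(x+\mathbf{u}_j)}-\sqrt{p(x)}\Bigr)^2=8\sum_{j=1}^k\bigl(1-\rho_{\mathbf{u}_j}(p)\bigr), \nonumber
\end{align}
where $\rho_h(p)\eqdef\sum_x\sqrt{p(x)p(x+h)}$.
We have $0<I_d\leq 8k$, and we define $V_d=(1/I_d-1/2)_+$ in every dimension.
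For $k=1$ and $Z\geq 1$, this is the DFI of \cite{nishiyama}.
If $Z\geq0$ has an atom at $0$, our sum has the additional term $4p(0)$, which makes it translation invariant.

By convexity and data processing for the squared Hellinger distance, $I_d$ is convex in $p$ and does not increase when an independent variable is added.
The Cauchy--Schwarz inequality also gives
\begin{align}
\label{eq_cont}
|\rho_h(p)-\rho_h(q)|\leq 2\|\sqrt p-\sqrt q\|_2\leq 2\|p-q\|_1^{1/2}.
\end{align}

\subsection{Gram cone}
The Gram cone $\Gamma(\C)$ consists of the vectors $v\in\R^{\C}$ for which there are mutually orthogonal subspaces $H_1,\dots,H_n$ of a real Hilbert space and vectors $e_A$, $A\in\C$, such that
\begin{align}
\label{eq_gram}
e_A\in\bigoplus_{i\in A}H_i,\qquad \langle e_A,e_B\rangle=v_B\quad\text{whenever } B\subseteq A .
\end{align}
We write $\Gamma_n$ when $\C$ contains all nonempty subsets.
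For $B\subseteq A$ we have $v_B=\|e_B\|^2$ and $v_A-v_B=\|e_A-e_B\|^2$, so $0\leq v_B\leq v_A$.

Taking Gram matrices of the components in $H_i$ gives an equivalent condition.
There are positive semidefinite matrices $K_1,\dots,K_n$, indexed by $\C$, such that
\begin{align}
\label{eq_K}
K_i(A,B)=0\ \text{ unless } i\in A\cap B,\qquad \sum_{i=1}^nK_i(A,B)=v_B\ \text{ whenever }B\subseteq A .
\end{align}

\section{Main Results}
\subsection{All inequalities for subset sums}
\begin{theorem} (Range of the Fisher information)
\label{th_range}
Let $n$, $k$ and $\C$ be arbitrary.
\begin{itemize}
\item[(a)] For all independent $Z_1,\dots,Z_n$ on $\Z^k$, the vector $(V_d(Z_A))_{A\in\C}$ belongs to $\Gamma(\C)$.
\item[(b)] For every $v\in\Gamma(\C)$, there are independent, finitely supported $Z_1,\dots,Z_n$ on $\Z^k$ such that
\begin{align}
\label{eq_fill}
v_A\leq \frac{1}{I_d(Z_A)}\leq v_A+\frac14\qquad (A\in\C).
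\end{align}
\item[(c)] $\Gamma(\C)$ is the closure of the set of vectors $(1/I(X_A))_{A\in\C}$, where $X_1,\dots,X_n$ are independent variables on $\R^k$ with finite Fisher information.
\end{itemize}
\end{theorem}

Thus the ranges of $1/I_d$ and $1/I$ are at Hausdorff distance at most $1/2$ in the maximum norm, uniformly in $n$ and $k$.
Some correction is necessary in (a).
For constant variables on $\Z$, the uncorrected form of (\ref{eq_stam}) would read $1/8\geq 1/4$.

\begin{theorem} (All linear inequalities)
\label{th_linear}
Fix $k$ and $c\in\R^{\C}$. The following statements are equivalent.
\begin{itemize}
\item[(i)] $\sum_A c_AV_d(Z_A)\geq 0$ for all independent $Z_1,\dots,Z_n$ on $\Z^k$.
\item[(ii)] $\sum_A c_A/I_d(Z_A)$ is bounded from below over all such variables.
\item[(iii)] $\sum_A c_A/I(X_A)\geq 0$ for all independent $X_1,\dots,X_n$ on $\R^k$ with finite Fisher information.
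\item[(iv)] There is a real symmetric matrix $M$, indexed by $\C$, with three properties. It vanishes at $(A,B)$ when neither set contains the other. For each $i$, its principal submatrix on $\C_i\eqdef\{A\in\C:i\in A\}$ is positive semidefinite. Finally,
\begin{align}
\label{eq_cert}
c_B=M(B,B)+2\sum_{A\supsetneq B}M(A,B)\qquad (B\in\C).
\end{align}
\end{itemize}
\end{theorem}

Condition (iv) is a finite semidefinite feasibility problem.
Hence the validity of such an inequality with rational coefficients is decidable.

\begin{theorem} (Three summands and four summands)
\label{th_four}
\leavevmode
\begin{itemize}
\item[(a)] Every $v\in\Gamma_n$ satisfies
\begin{align}
\label{eq_fsa}
v_A\geq\sum_{B\subseteq A}\alpha_Bv_B\qquad\text{if } \alpha_B\geq0 \text{ and } \sum_{B\ni i}\alpha_B\leq1 \text{ for all } i .
\end{align}
For $n\leq3$, these inequalities and $v\geq 0$ characterize $\Gamma_n$.
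\item[(b)] Let $n\geq4$. For all $a,b\geq0$ with $a^2+b^2=1$, every $v\in\Gamma_n$ satisfies
\begin{align}
\label{eq_family}
(1+a+b)(v_{123}+v_{234})\geq 2a(v_{12}+v_{34})+4b\,v_{23},
\end{align}
and the constant $1+a+b$ is optimal.
The cone $\Gamma_n$ cannot be defined by finitely many linear inequalities.
\end{itemize}
\end{theorem}

By Theorem \ref{th_range}, these inequalities apply to $v_A=V_d(Z_A)$ and to $v_A=1/I(X_A)$.
The choice $(a,b)=(4/5,3/5)$ gives (\ref{eq_new}).

\begin{theorem} (Identically distributed summands)
\label{th_iid}
Let $k=1$, and write $S_m=Z_1+\dots+Z_m$.
\begin{itemize}
\item[(a)] If the $Z_i$ are i.i.d., then $V_d(S_m)/m$ is nondecreasing.
If moreover $Z_1$ has span one, that is, the differences of its possible values generate $\Z$, then $V_d(S_m)/m\to\Var(Z_1)\in(0,\infty]$.
\item[(b)] Conversely, let $0\leq v_1\leq v_2/2\leq\dots\leq v_n/n$.
There are i.i.d., finitely supported $Z_i$ with $v_m\leq 1/I_d(S_m)\leq v_m+1/4$ for all $m\leq n$.
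For each $\varepsilon>0$, there are also i.i.d.\ real $X_i$ with finite Fisher information and $|1/I(X_1+\dots+X_m)-v_m|<\varepsilon$ for all $m\leq n$.
\end{itemize}
\end{theorem}

\subsection{Proofs of main results}
We begin with three properties of the cone.

\begin{lemma}
\label{lem_cone}
\leavevmode
\begin{itemize}
\item[(i)] $\Gamma(\C)$ is a closed convex cone.
\item[(ii)] Let $\xi_1,\dots,\xi_n$ be independent. For $A\in\C$, let $F_A$ be a centered, square integrable function of $(\xi_i)_{i\in A}$ with values in a fixed separable Hilbert space. If $E\langle F_A,F_B\rangle=v_B$ whenever $B\subseteq A$, then $v\in\Gamma(\C)$.
\item[(iii)] If $v\in\Gamma(\C)$ and $0\leq\lambda_B\leq\lambda_A$ whenever $B\subseteq A$, then $(\lambda_Av_A)_A\in\Gamma(\C)$.
\end{itemize}
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lem_cone}}\\
(i) The equations (\ref{eq_K}) are linear, so $\Gamma(\C)$ is a convex cone.
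It is closed because $K_i(A,A)\leq v_A$ bounds the matrices in terms of $v$.

(ii) The operators $P_i=E[\,\cdot\,|\xi_1,\dots,\xi_i]-E[\,\cdot\,|\xi_1,\dots,\xi_{i-1}]$ are projections onto mutually orthogonal subspaces $H_i$.
Centering gives $F_A=\sum_iP_iF_A$, and independence gives $P_iF_A=0$ for $i\notin A$.
Hence (\ref{eq_gram}) holds with $e_A=F_A$.

(iii) Replace $H_i$ by $H_i\otimes L^2(0,\infty)$ and $e_A$ by $e_A\otimes \mathbf{1}_{[0,\lambda_A]}$. \hfill$\square$

\medskip
\noindent\textbf{Proof of Theorem \ref{th_range}(a)}\\
Put $\delta_A=I_d(Z_A)/8>0$.
For $j\in[k]$ and $\theta\in(0,1)$, let $\beta$ be a Bernoulli variable with mean $\theta$, independent of the $Z_i$. Define
\begin{align}
\hat\beta_A=E[\beta\,|\,Z_A+\beta\mathbf{u}_j],\qquad g_A(j,\theta)=\frac{\Var(\hat\beta_A)}{\theta(1-\theta)} . \nonumber
\end{align}

First, we relate $g_A$ to the DFI.
Let $p$ be the pmf of $Z_A$ and let $p'(x)=p(x-\mathbf{u}_j)$.
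Computing $E[\hat\beta_A(1-\hat\beta_A)]$ by Bayes' rule gives
\begin{align}
\label{eq_g}
1-g_A=\sum_{x:\,p(x)p'(x)>0}\frac{p(x)p'(x)}{\theta p'(x)+(1-\theta)p(x)} .
\end{align}
The arcsine law $\mu(\mathrm{d}\theta)=\mathrm{d}\theta/(\pi\sqrt{\theta(1-\theta)})$ satisfies $\int(\theta a+(1-\theta)b)^{-1}\mathrm{d}\mu=(ab)^{-1/2}$ for $a,b>0$.
Thus the $\mu$-integral of (\ref{eq_g}) is $\rho_{\mathbf{u}_j}(p)$.
The denominators in (\ref{eq_g}) sum to at most $1$, so the Cauchy--Schwarz inequality gives $\rho_{\mathbf{u}_j}(p)^2\leq 1-g_A$.
Let $\nu$ be the product of counting measure on $[k]$ and $\mu$. We have shown that
\begin{align}
\label{eq_gdelta}
\int g_A\,\mathrm{d}\nu=\delta_A,\qquad 0\leq g_A\leq 2\delta_A .
\end{align}

Next, let $B\subseteq A$.
Independence gives $\hat\beta_B=E[\beta\,|\,Z_B+\beta\mathbf{u}_j,\,Z_{A\setminus B}]$, and therefore $\hat\beta_A=E[\hat\beta_B\,|\,Z_A+\beta\mathbf{u}_j]$. Consequently,
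\begin{align}
\label{eq_nested}
g_A\leq g_B,\qquad \Cov(\hat\beta_A,\hat\beta_B)=\theta(1-\theta)g_A .
\end{align}
Every function of $\beta$ is affine, and $\Cov(\hat\beta_A,\beta)=\Var(\hat\beta_A)$.
Hence $E[\hat\beta_A|\beta]=\theta+g_A(\beta-\theta)$.
The residuals $\Delta_A=\hat\beta_A-E[\hat\beta_A|\beta]$ therefore satisfy
\begin{align}
\label{eq_res}
E[\Delta_A\Delta_B]=\theta(1-\theta)\,g_A(1-g_B)\qquad(B\subseteq A).
\end{align}

If $\delta_A\geq1/4$, then $V_d$ vanishes for $A$ and for all its subsets, and we may take $e_A=0$ in (\ref{eq_gram}).
We can thus delete these sets from $\C$.
For the remaining sets, $g_A<1/2$ and $V_d(Z_A)=(1-4\delta_A)/(8\delta_A)>0$. Put
\begin{align}
\omega_A=\int\frac{g_A}{1-g_A}\,\mathrm{d}\nu\in[\delta_A,2\delta_A],\qquad
F_A=\frac{\Delta_A}{\omega_A\sqrt{\theta(1-\theta)}\,(1-g_A)} . \nonumber
\end{align}
We regard $F_A$ as a function of $(Z_i)_{i\in A}$ with values in the $L^2$ space of $(j,\theta,\beta)$.
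The measure on this space is $\nu$ followed by the Bernoulli law of $\beta$.
The function is centered because $E[\Delta_A|\beta]=0$. By (\ref{eq_res}),
\begin{align}
E\langle F_A,F_B\rangle=\frac{1}{\omega_A\omega_B}\int\frac{g_A}{1-g_A}\,\mathrm{d}\nu=\frac1{\omega_B}\qquad(B\subseteq A). \nonumber
\end{align}
Lemma \ref{lem_cone}(ii) shows that $(1/\omega_A)_A\in\Gamma(\C)$.

Finally, we pass from $1/\omega_A$ to $V_d(Z_A)$.
For $B\subseteq A$, (\ref{eq_gdelta}) and (\ref{eq_nested}) give
\begin{align}
\omega_B-\omega_A=\int\frac{g_B-g_A}{(1-g_A)(1-g_B)}\,\mathrm{d}\nu\leq\frac{\delta_B-\delta_A}{(1-2\delta_B)^2}\leq\frac{\delta_B-\delta_A}{1-4\delta_B}. \nonumber
\end{align}
Since $\omega_A\geq\delta_A$, we obtain
\begin{align}
\frac{\omega_B}{\omega_A}\leq1+\frac{\delta_B-\delta_A}{\delta_A(1-4\delta_B)}=\frac{\delta_B(1-4\delta_A)}{\delta_A(1-4\delta_B)}=\frac{V_d(Z_A)}{V_d(Z_B)} . \nonumber
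\end{align}
Thus $\lambda_A=\omega_AV_d(Z_A)$ is nondecreasing under inclusion, and Lemma \ref{lem_cone}(iii) completes the proof. \hfill$\square$

\medskip
For the converse statements, we first construct Gaussian sums with side information.
We then encode the side information in a single random variable.

Let $\varphi_C$ be the centered Gaussian density on $\R^s$ with positive definite covariance $C$.
The Poisson summation formula gives, as $t\to\infty$,
\begin{align}
\label{eq_theta}
\sum_{x\in\Z^s}\varphi_{t^2C}(x-a)=\sum_{\xi\in\Z^s}e^{-2\pi^2t^2\xi^{\mathsf T}C\xi}\cos(2\pi\xi\cdot a)\longrightarrow1\quad\text{uniformly in }a\in\R^s .
\end{align}
The product $\varphi_{t^2C}(y)\varphi_{t^2C'}(x-y)$ is $\varphi_{t^2(C+C')}(x)$ times a Gaussian density in $y$ with covariance $t^2(C^{-1}+C'^{-1})^{-1}$. Hence
\begin{align}
\label{eq_conv}
\sum_{y\in\Z^s}\varphi_{t^2C}(y)\varphi_{t^2C'}(x-y)=(1+o(1))\,\varphi_{t^2(C+C')}(x)\quad\text{uniformly in }x .
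\end{align}

Let $\gamma_{a,\tau}$ be the pmf on $\Z$ proportional to $\varphi_\tau(y-a)$.
We call $v\in(0,\infty)^{\C}$ \emph{attainable} if, for each integer $t\geq1$, there are independent pairs $(Y_i,W_i)\in\Z\times\Z^r$ with the following property.
For every $A\in\C$, as $t\to\infty$, the pmf of $(Y_A,W_A)$ is at $\ell^1$ distance $o(1)$ from a pmf of the form
\begin{align}
\label{eq_attain}
q(w)\,\gamma_{a(w),\,t^2v_A}(y).
\end{align}
The pmf $q$ and the real function $a$ may depend on $A$ and $t$.

\begin{lemma}
\label{lem_real}
Let $v$ be a limit of attainable vectors.
Then (\ref{eq_fill}) holds for some independent, finitely supported $Z_i$ on $\Z$.
Moreover, $v$ is a limit of vectors $(1/I(X_A))_A$, where the $X_i$ are independent finite Gaussian mixtures on $\R$.
If the pairs $(Y_i,W_i)$ can be chosen identically distributed, so can the $Z_i$ and the $X_i$.
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lem_real}}\\
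Suppose first that $v$ itself is attainable.
By conditioning each pair on a large box, we may assume that its support is finite.

For the discrete construction, note that
\begin{align}
\sqrt{\varphi_{t^2v_A}(y)\varphi_{t^2v_A}(y+t)}=e^{-1/(8v_A)}\varphi_{t^2v_A}(y+t/2). \nonumber
\end{align}
By (\ref{eq_theta}), $\rho_t(\gamma_{a,t^2v_A})\to e^{-1/(8v_A)}$ uniformly in $a$.
Let $U_1,\dots,U_n$ be uniform on $[t]$, independent of each other and of the pairs.
The pmf of $U_A$ has $1-1/t\leq\rho_1\leq1$.
Put $h=(1,t,0)\in\Z\times\Z\times\Z^r$.
By (\ref{eq_cont}) and (\ref{eq_attain}), the pmf $P_A$ of $(U_A,Y_A,W_A)$ satisfies $\rho_h(P_A)\to e^{-1/(8v_A)}$.

For a positive integer $L$, consider the homomorphism
\begin{align}
\Phi(u,y,w)=u+L(y-tu)+\sum_{j=1}^rL^{j+1}w_j,\qquad \Phi(h)=1 . \nonumber
\end{align}
At any nonzero argument, $\Phi$ is a nonzero polynomial in $L$.
For large $L$ it is therefore injective on the union of the supports of the $P_A$ and their translates by $h$.
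The variables $Z_i=\Phi(U_i,Y_i,W_i)$ then have $I_d(Z_A)=8(1-\rho_h(P_A))$. Hence
\begin{align}
\frac1{I_d(Z_A)}\longrightarrow\frac{1}{8(1-e^{-1/(8v_A)})}\in\Bigl[v_A+\frac1{16},\,v_A+\frac18\Bigr], \nonumber
\end{align}
where we used $1/2\leq(1-e^{-x})^{-1}-x^{-1}\leq1$ for $x>0$.
The margin in this interval gives (\ref{eq_fill}) also for limits of attainable vectors.

For the continuous construction, let $G_i$ be further independent standard normal variables, fix $\sigma>0$, and put
\begin{align}
X_i=Y_i/t+\sigma G_i+\Lambda(W_i),\qquad \Lambda(w)=\sum_{j=1}^rL^jw_j . \nonumber
\end{align}
Fix $A$ and let $\tau=\sigma^2|A|$.
Let $P(w)$ be the pmf of $W_A$, and let $\kappa_w$ be the law of $Y_A/t$ given $W_A=w$.
Write $\mathcal{I}(\kappa)$ for the Fisher information of the density $\kappa*\varphi_\tau$.
The density of $X_A$ is the finite mixture $\sum_wP(w)(\kappa_w*\varphi_\tau)(x-\Lambda(w))$, and the distances between its shifts tend to infinity with $L$. Thus
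\begin{align}
\label{eq_sep}
\lim_{L\to\infty}I(X_A)=\sum_wP(w)\,\mathcal{I}(\kappa_w).
\end{align}
Indeed, convexity gives the upper bound.
The lower bound follows from Fatou's lemma on the eventually disjoint intervals $\Lambda(w)+[-b,b]$, followed by $b\to\infty$.

The functional $\mathcal{I}$ is translation invariant, bounded by $1/\tau$, and weakly continuous.
To check the last two properties, let $f=\kappa*\varphi_\tau$.
Then $f'^2/f\leq\kappa*(\varphi_\tau'^2/\varphi_\tau)$ by the Cauchy--Schwarz inequality.
The right side always has integral $1/\tau$, and both sides converge pointwise when $\kappa$ converges weakly.
So the generalized dominated convergence theorem applies.

By (\ref{eq_attain}), the $\ell^1$ distance between the conditional pmf of $Y_A$ and $\gamma_{a(w),t^2v_A}$ tends to zero in $P$-mean.
Under $\gamma_{a,t^2v_A}$, the law of $(y-a)/t$ converges weakly to $N(0,v_A)$, uniformly in $a$.
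Therefore (\ref{eq_sep}) tends to $1/(v_A+\sigma^2|A|)$ as $t\to\infty$.
Letting $\sigma\to0$ proves the continuous statement, which also passes to limits of attainable vectors.

Both constructions treat all indices $i$ in the same way, which gives the last assertion. \hfill$\square$

\medskip
\noindent\textbf{Proof of Theorem \ref{th_range}(b) and (c)}\\
Let the $X_i$ have finite Fisher information.
Let $f_A$ be the density of $X_A$, and let $s_A=(\nabla f_A/f_A)(X_A)$ be its score, which is centered.
For $B\subsetneq A$, the identity $\nabla f_A=(\nabla f_B)*f_{A\setminus B}$ gives $s_A=E[s_B|X_A]$.
Hence $E\langle s_A,s_B\rangle=I(X_A)$ for $B\subseteq A$.
Lemma \ref{lem_cone}(ii) with $F_A=s_A/I(X_A)$ shows that $(1/I(X_A))_A\in\Gamma(\C)$.

It remains to show that every $v\in\Gamma(\C)$ is a limit of attainable vectors.
Lemma \ref{lem_real} then proves (b) and (c) for $k=1$.
For general $k$, we use $k$ independent copies of the construction for $kv$ as coordinates, since both informations add over independent coordinates.

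Take $K_i$ as in (\ref{eq_K}).
Let $D_i$ be the diagonal matrix whose entry at $A$ is $1$ if $i\notin A$ and $0$ otherwise.
For $\eta,T>0$, define
\begin{align}
\Sigma_i=K_i+\eta\,\mathrm{Id}+TD_i,\qquad m_B=\min\Bigl\{x^{\mathsf T}\Sigma_Bx:\ x\in\R^{\C},\ \sum_Ax_A=1\Bigr\}>0 . \nonumber
\end{align}
Let $\mathbf{1}_B$ be the coordinate vector indexed by $B$.
The choice $x=\mathbf{1}_B$ gives $m_B\leq v_B+n\eta$.
As $T\to\infty$ with $\eta$ fixed, the minimizers therefore stay bounded, and each limit point $x$ is supported on $\{A:A\supseteq B\}$.
For $Q=\sum_{i\in B}K_i$, (\ref{eq_K}) gives $x^{\mathsf T}Q\mathbf{1}_B=\mathbf{1}_B^{\mathsf T}Q\mathbf{1}_B=v_B$. Thus
\begin{align}
x^{\mathsf T}Qx-v_B=(x-\mathbf{1}_B)^{\mathsf T}Q(x-\mathbf{1}_B)\geq0, \nonumber
\end{align}
and $\liminf_{T\to\infty}m_B\geq v_B$.
So $m=(m_B)_B$ can be made arbitrarily close to $v$.

To see that $m$ is attainable, change the basis so that $\sum_Ax_A$ is the first coordinate, and write the quadratic forms $\Sigma_i$ in the new basis.
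Then $m_B$ is the conditional variance of the first coordinate of $N(0,\Sigma_B)$ given the others.
Let $(Y_i,W_i)\in\Z\times\Z^{|\C|-1}$ have pmf proportional to $\varphi_{t^2\Sigma_i}$.
By (\ref{eq_theta}) and (\ref{eq_conv}), the pmf of $(Y_B,W_B)$ is at distance $o(1)$ from the pmf proportional to $\varphi_{t^2\Sigma_B}$.
The latter has the form (\ref{eq_attain}) with variance parameter $t^2m_B$. \hfill$\square$

\medskip
\noindent\textbf{Proof of Theorem \ref{th_linear}}\\
We show that each statement is equivalent to
\begin{align}
\label{eq_dual}
c\cdot v\geq0\quad\text{for all }v\in\Gamma(\C).
\end{align}
Theorem \ref{th_range}(a) shows that (\ref{eq_dual}) implies (i).
Statement (i) implies (ii) because $0\leq1/I_d-V_d\leq1/2$.
By Theorem \ref{th_range}(b), statement (ii) makes $c\cdot v$ bounded from below on a cone, which gives (\ref{eq_dual}).
The equivalence with (iii) follows from Theorem \ref{th_range}(c).

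For (iv), consider the space of tuples $(K_1,\dots,K_n)$, where $K_i$ is a symmetric matrix on $\C_i$, extended by zero.
Put $K=\sum_iK_i$.
Let $\mathcal{P}$ be the cone of positive semidefinite tuples, and let $\mathcal{L}$ be the subspace on which $K(A,B)=K(B,B)$ for all $B\subsetneq A$.
Then (\ref{eq_dual}) says that $\ell=\sum_Bc_BK(B,B)$ is nonnegative on $\mathcal{L}\cap\mathcal{P}$.

The tuple given by $K_i(A,B)=2^{|A\cap B|}$ on $\C_i$ lies in $\mathcal{L}$.
It also lies in the interior of $\mathcal{P}$, since $K_i$ is the Gram matrix of the linearly independent vectors $(\mathbf{1}\{S\subseteq A\})_{S\subseteq[n]}$, $A\in\C_i$.
By the Hahn--Banach theorem, a linear functional on $\mathcal{L}$ is therefore nonnegative on $\mathcal{L}\cap\mathcal{P}$ if and only if it has a linear extension which is nonnegative on $\mathcal{P}$.
The extensions of $\ell|_{\mathcal{L}}$ are
\begin{align}
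\sum_Bc_BK(B,B)+2\sum_{B\subsetneq A}M(A,B)\bigl(K(A,B)-K(B,B)\bigr)=\sum_i\operatorname{tr}(MK_i). \nonumber
\end{align}
Here the numbers $M(A,B)=M(B,A)$ for $B\subsetneq A$ are arbitrary, $M$ vanishes on incomparable pairs, and its diagonal is given by (\ref{eq_cert}).
Such a functional is nonnegative on $\mathcal{P}$ exactly when $M$ is positive semidefinite on every $\C_i$. \hfill$\square$

\medskip
\noindent\textbf{Proof of Theorem \ref{th_four}}\\
(a) Take vectors as in (\ref{eq_gram}), and let $x_i$ be the squared norm of the component of $e_A$ in $H_i$.
Write $x(B)=\sum_{i\in B}x_i$.
For $B\subseteq A$, we have $v_B=\langle e_A,e_B\rangle\leq\sqrt{x(B)v_B}$, so $v_B\leq x(B)$.
Summing with the weights $\alpha_B$ and using $x(A)=v_A$ proves (\ref{eq_fsa}).

Conversely, let $n\leq3$ and let $v\geq0$ satisfy (\ref{eq_fsa}).
Linear programming duality, as in \cite{shapley}, gives $x_i\geq0$ with $x(B)\geq v_B$ for all $B$ and $x([n])=v_{[n]}$.
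Put $y_i=x_i-v_i\geq0$ and $\tilde v_B=v_B-\sum_{i\in B}v_i$.
Then $0\leq\tilde v_B\leq y(B)$, with equality on the right for $B=[n]$.
Choose an orthonormal system consisting of vectors $\epsilon_i\in H_i$ and $\epsilon'_B\in H_{\min B}$, and set
\begin{align}
e_B=\frac{\tilde v_B}{y(B)}\sum_{i\in B}\sqrt{y_i}\,\epsilon_i+\sqrt{\tilde v_B-\frac{\tilde v_B^2}{y(B)}}\;\epsilon'_B, \nonumber
\end{align}
with $e_B=0$ if $y(B)=0$.
We have $\|e_B\|^2=\langle e_{[n]},e_B\rangle=\tilde v_B$, and $e_B=0$ for singletons.
For $n\leq3$ this covers all nested pairs, so $\tilde v\in\Gamma_n$.
The vector $v-\tilde v$ belongs to $\Gamma_n$ through the vectors $\sum_{i\in B}\sqrt{v_i}\,\epsilon_i$.
Hence $v\in\Gamma_n$.

(b) Let $\C_0=\{12,123,23,234,34\}$.
By Theorem \ref{th_range}(c), $\Gamma(\C_0)$ is the closure of the coordinate projection of $\Gamma_n$.
A projection of a polyhedral cone is polyhedral, so it suffices to prove all the assertions for $\Gamma(\C_0)$.

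For $B\subseteq A$ with $v_B>0$, the angle between $e_A$ and $e_B$ is $\arccos\sqrt{v_B/v_A}$.
The vectors $e_{12}$ and $e_{34}$ are orthogonal.
If the five values are positive, the triangle inequality for angles gives
\begin{align}
\label{eq_angle}
\arccos\sqrt{\frac{v_{12}}{v_{123}}}+\arccos\sqrt{\frac{v_{23}}{v_{123}}}+\arccos\sqrt{\frac{v_{23}}{v_{234}}}+\arccos\sqrt{\frac{v_{34}}{v_{234}}}\geq\frac\pi2 .
\end{align}
The cone and (\ref{eq_family}) are invariant under $i\mapsto5-i$.
By averaging and scaling, it is enough to prove (\ref{eq_family}) on the section
\begin{align}
v_{12}=v_{34}=x,\qquad v_{23}=y,\qquad v_{123}=v_{234}=1, \nonumber
\end{align}
where $x,y\in[0,1]$.
There it reads $a(2x-1)+b(2y-1)\leq1$, which is clear if $x\leq1/2$ or $y\leq1/2$.
Otherwise, write $x=\cos^2\phi$ and $y=\cos^2\psi$ with $\phi,\psi\in[0,\pi/4)$.
By (\ref{eq_angle}), $2\phi+2\psi\geq\pi/2$, so
\begin{align}
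(2x-1)^2+(2y-1)^2=\cos^22\phi+\cos^22\psi\leq1 . \nonumber
\end{align}
The Cauchy--Schwarz inequality now gives (\ref{eq_family}).

For optimality, let $\phi,\psi\geq 0$ with $\phi+\psi=\pi/4$.
Let $H_2$ and $H_3$ be the first and second coordinate axes of $\R^2$, and let the other $H_i$ be zero.
Give $e_{12},e_{123},e_{23},e_{234},e_{34}$ the polar angles $0,\phi,\pi/4,\pi/2-\phi,\pi/2$ and the lengths $\cos\phi,1,\cos\psi,1,\cos\phi$.
These vectors satisfy (\ref{eq_gram}).
Hence the section contains the whole arc $(2x-1,2y-1)=(a,b)$, with $a,b\geq0$ and $a^2+b^2=1$.
Each point of the arc gives equality in the corresponding inequality (\ref{eq_family}).
The boundary of the section thus contains a circular arc, and the cone is not polyhedral. \hfill$\square$

\medskip
For identically distributed summands, we need side information which reveals a sum of fewer than $j$ terms and hides a longer sum.

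\begin{lemma}
\label{lem_code}
Let $Y$ be a finitely supported integer variable, let $1\leq j\leq n$, and let $\varepsilon>0$.
One can couple $Y$ with a finitely supported integer variable $W$ so that the sum $(\bar Y,\bar W)$ of $m$ independent copies of $(Y,W)$ has the following properties.
\begin{itemize}
\item[(i)] If $m<j$, then $\bar Y$ equals a function of $\bar W$ with probability at least $1-\varepsilon$.
\item[(ii)] If $j\leq m\leq n$, then the pmf of $(\bar Y,\bar W)$ is within $\varepsilon$ in $\ell^1$ of a product pmf whose first factor is the pmf of $\bar Y$.
\end{itemize}
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lem_code}}\\
Let $R$ be a large integer and put $Q=R^{2j-1}$.
Let $J$ be uniform on $[R^2]$ and independent of $Y$.
We call the possible values of $(Y,J)$ letters.
Assign to the letters independent codes $c(\cdot)$, uniform on $[Q]$, and put $W=c(Y,J)$.
We show that all errors tend to zero on average over $c$.
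A single code then works for every $m\leq n$.
The implied constants depend only on $Y$ and $n$.

Let $m<j$.
Two distinct multisets of $m$ letters have the same code sum with probability at most $1/Q$, and there are $O(R^{2m})$ multisets.
So, except with probability $O(R^{2m}/Q)=O(1/R)$, the value $\bar W$ determines the sampled multiset and hence $\bar Y$.

Let $m\geq j$.
Condition on the values $y_1,\dots,y_m$ of the copies of $Y$.
Condition also on $J_1,\dots,J_m$ being distinct, which causes an error $O(R^{-2})$.
Let $P_c$ be the resulting pmf of $\bar W$.
Its mean over $c$ is the pmf $P^*$ of a sum of $m$ independent uniform variables on $[Q]$, which does not depend on the $y_i$.

To bound the variance of $P_c(x)$, sample two sets of $m$ letters independently in this way, and consider the two events that their code sums equal $x$.
For disjoint sets, the events are independent.
With probability $O(R^{-2})$ the sets intersect but differ.
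Each then has a letter outside the other, so both events occur with probability at most $Q^{-2}$.
With probability $O(R^{-2m})$ the sets coincide, and the corresponding bound is $Q^{-1}$. Therefore
\begin{align}
\Var_c\bigl(P_c(x)\bigr)=O(R^{-2}Q^{-2}+R^{-2m}Q^{-1})=O(R^{-1}Q^{-2}). \nonumber
\end{align}
There are at most $mQ$ possible values of $x$, so $E_c\|P_c-P^*\|_1=O(R^{-1/2})$.
Averaging over the $y_i$ proves (ii). \hfill$\square$

\medskip
\noindent\textbf{Proof of Theorem \ref{th_iid}}\\
(a) Apply Theorem \ref{th_range}(a) and (\ref{eq_fsa}), with weight $1/m$ on each $m$-element subset of $[m+1]$.
This gives $V_d(S_{m+1})\geq\frac{m+1}{m}V_d(S_m)$.

Put $\sigma^2=\Var(Z_1)$.
The bound (\ref{eq_V}) holds for every integer variable $Z$ with finite variance.
Indeed, comparison of $E[\beta|Z+\beta]$ with the best linear predictor at $\theta=1/2$ gives $g\geq1/(1+4\Var(Z))$, while (\ref{eq_gdelta}) gives $g\leq I_d(Z)/4$.
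Hence $V_d(S_m)/m\leq\sigma^2$, and it remains to prove that, for span one,
\begin{align}
\label{eq_clt}
\limsup_{m\to\infty}mI_d(S_m)\leq1/\sigma^2 .
\end{align}

Suppose first that $Z_1$ has finitely many values $x_1,\dots,x_s$, with probabilities $p_l>0$ and mean $\bar x$.
Let $\Pi$ be the multinomial pmf of the vector $N$ of counts, so that $S_m=\sum_lx_lN_l$.
By the span assumption, the equations $\sum_lb_l=0$ and $\sum_lb_lx_l=1$ have an integer solution.
The integer solutions form a translate of a lattice of full rank in the real solution space.
So the real solution $b_l^*=p_l(x_l-\bar x)/\sigma^2$ is a finite convex combination $\sum_b\alpha_bb$ of integer solutions.

Put $\Pi'(N)=\sum_b\alpha_b\Pi(N-b)$.
The map $N\mapsto\sum_lx_lN_l$ sends $\Pi'$ to the law of $S_m+1$.
Data processing gives $I_d(S_m)\leq4\sum_N(\sqrt{\Pi'(N)}-\sqrt{\Pi(N)})^2$.
On the set where $\max_l|N_l-mp_l|\leq m^{3/5}$, we use $\sum_lb_l=0$ to obtain
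\begin{align}
\frac{\Pi(N-b)}{\Pi(N)}=\prod_l\frac{N_l!}{(N_l-b_l)!\,(mp_l)^{b_l}}=1+\sum_lb_l\frac{N_l-mp_l}{mp_l}+O(m^{-4/5}). \nonumber
\end{align}
On this set, therefore,
\begin{align}
\sqrt{\Pi'/\Pi}-1=\frac{S_m-m\bar x}{2m\sigma^2}+O(m^{-4/5}). \nonumber
\end{align}
By Hoeffding's inequality, its complement has mass $o(1/m)$ under both $\Pi$ and $\Pi'$.
This proves (\ref{eq_clt}) for finite support.

In general, let $Z'$ have the law of $Z_1$ given $|Z_1|\leq L$.
For large $L$ it has span one.
Let $S'_m$ denote sums of copies of $Z'$, and fix $0<\kappa<\Pr(|Z_1|\leq L)$.
Condition on which summands of $S_m$ lie in $[-L,L]$.
Except with exponentially small probability, there are at least $\kappa m$ of them.
Convexity of $I_d$ and its monotonicity under convolution give
\begin{align}
I_d(S_m)\leq I_d(S'_{\lfloor\kappa m\rfloor})+o(1/m). \nonumber
\end{align}
The left side of (\ref{eq_clt}) is thus at most $1/(\kappa\Var(Z'))$.
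We let $L\to\infty$ and $\kappa\to1$, and use $\Var(Z')\to\sigma^2\in(0,\infty]$.

(b) Write $v_m=m(c_1+\dots+c_m)$ with $c_j\geq0$.
By Lemma \ref{lem_real}, it suffices to treat $c_j>0$ and to show that $v$ is attainable on $\C=\{[1],\dots,[n]\}$ with identically distributed pairs.

Let $Y^{(j)}$ have a finitely supported pmf within $1/t$ of $\gamma_{0,t^2c_j}$.
Couple it with $W^{(j)}$ by Lemma \ref{lem_code}, with threshold $j$ and $\varepsilon=1/t$.
Take these $n$ pairs independent, and put
\begin{align}
Y=\sum_{j=1}^nY^{(j)},\qquad W=(W^{(1)},\dots,W^{(n)}). \nonumber
\end{align}
Consider the sum $(\bar Y,\bar W)$ of $m\leq n$ independent copies.
After changing the joint law by $O(1/t)$ in $\ell^1$, the terms $\bar Y^{(j)}$ with $j>m$ are integer functions of $\bar W$, and the terms with $j\leq m$ are independent of $\bar W$ and of each other.
By (\ref{eq_theta}) and (\ref{eq_conv}), the sum of the latter terms has a pmf within $o(1)$ of $\gamma_{0,t^2v_m}$.
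This is the form (\ref{eq_attain}). \hfill$\square$

\section{Examples}
\subsection{Poisson distribution}
\begin{itemize}
\item pmf: $p(i)=e^{-\lambda}\lambda^i/i!$ for $i\geq0$.
\item DFI: $I_d(Z)=8\bigl(1-E\sqrt{Z/\lambda}\bigr)$.
\item monotonicity: $V_d(Z)/\lambda$ is nondecreasing in $\lambda$ and tends to $1$. Theorem \ref{th_iid}(a) compares parameters with a rational ratio, and continuity gives the rest.
\end{itemize}

\subsection{A certificate for four summands}
\begin{itemize}
\item sets: $12,\ 123,\ 23,\ 234,\ 34$, in this order.
\item coefficients of (\ref{eq_new}): $c=(-2,3,-3,3,-2)$.
\item matrix: $M$ is tridiagonal, with diagonal $(2,3,3,3,2)$ and off-diagonal $(-2,-\frac32,-\frac32,-2)$.
\item positivity: on the four sets containing $2$, its quadratic form is $2(x_1-x_2)^2+(x_2-\frac32x_3)^2+3(\frac12x_3-x_4)^2$. The other indices follow by restriction and symmetry.
\end{itemize}

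\subsection{A vector outside the range}
\begin{itemize}
\item vector: $v_A=\min\bigl(|A\cap\{1,3\}|,\,|A\cap\{2,4\}|\bigr)$.
\item known inequalities: $v$ is a minimum of nonnegative additive set functions, so it satisfies every inequality (\ref{eq_fsa}).
\item new inequality: its five values in (\ref{eq_new}) are all $1$, which would give $6\geq7$. Hence (\ref{eq_new}) does not follow from (\ref{eq_mb}).
\end{itemize}

\section{Conclusion}
For subset sums of independent variables, the Gram cone is the closure of the range of $1/I$, and it describes the range of $1/I_d$ up to an additive $1/2$.
This identifies every linear inequality for $1/I$ and for $V_d$, and it gives a monotone central limit theorem for the corrected DFI of i.i.d.\ integer variables of span one.

For $k=1$, the least constant that can replace $1/2$ in Theorem \ref{th_range}(a) lies between $1/8$ and $1/2$.
We do not know its value, or the exact range of $1/I_d$ even for two summands.

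\end{document}
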